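# The Lifetime of Decentralized Multitask Learning over Relearned Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multitask network can estimate its task graph by inverting local covariances of its iterates, and it can repeat this step while it cooperates. This paper asks how many repetitions are possible before the learned Laplacian comes within a fixed margin of the stability limit of the diffusion recursion. We consider LMS agents with arbitrary tasks and unequal noise levels on an arbitrary graph. When the final repair step of the estimator preserves the diagonal and enforces strict diagonal dominance, this lifetime is $\mu^{-\alpha+o(1)}$ as the stepsize $\mu$ vanishes at fixed noise levels. The exponent $\alpha$ is explicit and always finite. It is set by a single weakest agent, and it is positive exactly below a critical regularization strength. For the Euclidean projection of Wan and Vlaski with equal noise levels $\phi$, we locate the transition at $\phi(1-\Theta(\Delta/M))$, where $\Delta$ is the maximum degree and $M$ the model dimension. Beyond the transition, the network survives only $O(\log(1/\mu))$ updates.

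**Index Terms**—Decentralized learning, exit times, graph learning, multitask learning, stability.

## I. Introduction

Networked agents often face tasks that are related without being identical. A standard way to exploit such relations is to solve

$$\min_{W}\ \sum_{k=1}^K J_k(w_k)+\frac{\eta}{2}W^\top(L\otimes I_M)W,\tag{1}$$

where $W=\operatorname{col}\{w_1,\dots,w_K\}$ stacks the local models and the Laplacian $L$ describes the task graph. Diffusion strategies alternate a stochastic gradient step of size $\mu$ with a multiplication by $I-\mu\eta L$. This multiplication is non-expansive exactly when $\mu\eta\|L\|\le2$, a condition on which the stability analyses rest [1], [3].

When the weights of $L$ are unknown, Wan and Vlaski [1] let each agent estimate its own row from the iterates in its neighborhood. They analyze one such estimate, computed from non-cooperative iterates. They also simulate a *multi-phase* strategy that refreshes the estimate periodically. Their analysis does not cover this strategy, and they caution that it can diverge when short intervals, strong regularization and a mismatched prior occur together.

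Relearning, however, changes what the estimator observes. The current Laplacian shapes the gradient noise in the iterates, so the next estimate contains an echo of the current one. A large weight suppresses fluctuations, and small fluctuations are then read as evidence for a large weight. This raises a basic question: *how long can a network keep relearning its own graph, and which agent makes it fail?*

In this paper, we answer the question for the discrete-time LMS recursion. Let $d_k$ be the degree of agent $k$, and let $\phi_k$ be $\mu/2$ times its gradient noise power. The lifetime is governed by the random gains

$$\xi_k\triangleq\frac{\eta M}{\phi_k\,\chi^2_{M-d_k}}.\tag{2}$$

Hubs are therefore fragile, and so are the agents with the *least* gradient noise. The mechanism requires neither short intervals nor a mismatched prior.

### A. Relation to Existing Studies

**Joint learning of models and graphs:** The closest work is [1], whose local estimator builds on [4] and whose centralized predecessor is [2]. The guarantees in [1]–[3] concern a Laplacian that stays fixed during cooperation. Hong and Garcia [5] update models and a task precision matrix together. They analyze a continuous-time approximation under the assumption that the precision estimates remain bounded. Here the growth of the estimates is the object of study.

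**Recursive training:** Constant-stepsize stochastic gradient descent behaves approximately like a Gaussian sampler [6]. A Gaussian model that is repeatedly refitted to its own samples collapses [7], [8], and the analysis of that collapse through fractional moments of chi-square multipliers appears in [9]. In our setting, every iteration uses fresh data from the true tasks, yet the same effect arises through the regularizer.

**Stochastic recurrences:** For affine recursions with i.i.d. coefficients, the root of $\mathbb E\,\xi^\alpha=1$ is the classical tail index [10]. Triangular coefficients are treated in [11], and a polynomial versus logarithmic dichotomy for exit times is proved in [12]. These results suggest the form of our answer, but they do not apply to it. The Laplacian update is nonlinear, and the gain of each agent depends on the whole current Laplacian and on the noise of the other agents.

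### B. Summary of Contributions

- **Exact lifetime exponent:** For repairs that preserve the diagonal and keep a dominance margin, we determine the exponent on every graph, for all tasks and noise profiles (Theorem 1).
- **A local design rule:** We obtain a necessary and sufficient condition on $\eta$ for a prescribed exponent. Each agent can check it from its own degree and noise level.
- **The Euclidean projection:** For the unmodified estimator of [1] with equal noise levels, we locate the transition within a window of relative width $O(\Delta/M)$, independent of the network size (Theorem 2).

### C. Notation

A $K\times K$ matrix acts on stacked vectors through its Kronecker product with $I_M$, and $(\cdot)_k$ selects the block of agent $k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $e_k$ for a unit coordinate vector, and $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$. Constants $C$ may change between occurrences and never depend on $\mu$ or on the current state.

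## II. Models and Multi-Phase Algorithm

### A. Data Model

The agents form an undirected graph. Agent $k$ has neighbor set $\mathcal S_k$ and degree $d_k$, and $\mathcal N_k\triangleq\mathcal S_k\cup\{k\}$. Put $\Delta\triangleq\max_kd_k$, $m_k\triangleq M-d_k$ and $m\triangleq M-\Delta$. We assume $m\ge1$, which the local estimator needs in order to exist.

**Assumption 1 (Gaussian regression).** Agent $k$ observes $u_{k,i}\sim\mathsf N(0,\sigma_{u,k}^2I_M)$ and $u_{k,i}^\top w_k^o+v_k(i)$, where $v_k(i)\sim\mathsf N(0,\sigma_{v,k}^2)$. All regressors and noises are independent. The noise levels

$$\phi_k\triangleq\tfrac12\mu\,\sigma_{u,k}^2\sigma_{v,k}^2>0$$

are held fixed as $\mu\to0$, together with $\sigma_{u,k}^2$, $\eta>0$, $M$ and the graph.

This scaling keeps the non-cooperative mean-square deviation fixed to first order. The task vector $W^o$ is arbitrary. In particular, it may be any realization of the Gaussian Markov random field prior of [1]. We number the agents so that $\phi_1\le\dots\le\phi_K$, and set $\Phi\triangleq\operatorname{diag}\{\phi_k\}$.

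### B. Multi-Phase Diffusion

Each phase has $T=\lceil\tau/\mu\rceil$ iterations, where $\tau>0$ is arbitrary and fixed. Starting from a deterministic $W_0$ and $\widehat L_0=0$, the agents run, for $nT<i\le(n+1)T$,

$$W_i=(I-\mu\eta\widehat L_n)\big(W_{i-1}-\mu H_i(W_{i-1}-W^o)+\sqrt\mu\,z_i\big),\tag{3}$$

where $H_i\triangleq\operatorname{diag}\{u_{k,i}u_{k,i}^\top\}$ and $z_i\triangleq\sqrt\mu\operatorname{col}\{u_{k,i}v_k(i)\}$. This is the recursion of [1] for mean-square-error costs.

The law of $z_i$ does not depend on $\mu$. Given the regressors, $z_i\sim\mathsf N(0,2\Phi_i)$, where $\Phi_i\triangleq\operatorname{diag}\{\phi_ku_{k,i}u_{k,i}^\top/\sigma_{u,k}^2\}$ has mean $\Phi$.

### C. Laplacian Estimation and Repair

At the end of a phase, agent $k$ computes the inverse $\widehat\Gamma_k$ of the Gram matrix $[w_\ell^\top w_j/M]_{\ell,j\in\mathcal N_k}$. Its $k$-th row, padded with zeros, is row $k$ of a matrix $L^{\rm raw}$. Let $\overline L$ be the symmetric part of $L^{\rm raw}$. By block inversion,

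$$\overline L_{kk}=\frac{M}{\operatorname{dist}^2\big(w_k,\operatorname{span}\{w_\ell:\ell\in\mathcal S_k\}\big)}.\tag{4}$$

Let $\mathcal C$ be the closed cone of generalized Laplacians on the graph. Its elements are symmetric, vanish on non-edges, and have nonpositive off-diagonal entries and nonnegative row sums. We say that $X\in\mathcal C$ has *margin* if $\sum_{\ell\ne k}|X_{k\ell}|\le\rho X_{kk}$ for all $k$, where $\rho\in(0,1)$ is fixed. We consider two ways to turn $\overline L$ into the next $\widehat L$.

- **Rule (E):** the Frobenius projection onto $\mathcal C$, as in [1].
- **Rule (D):** any measurable map whose output lies in $\mathcal C$, has margin, and has the same diagonal as $\overline L$.

Rule (E) is a network-wide quadratic program. Rule (D) can be implemented by exchanges between neighbors. For example, set $x_{k\ell}=\max\{0,-\overline L_{k\ell}\}$ on edges and

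$$\widehat L_{k\ell}=-\frac{x_{k\ell}}{\max\{1,t_k,t_\ell\}},\qquad t_k\triangleq\frac{\sum_{\ell\in\mathcal S_k}x_{k\ell}}{\rho\,\overline L_{kk}}.$$

This choice leaves unchanged any estimate that is already in $\mathcal C$ and has margin.

### D. Lifetime

Fix any $\bar\theta\in(0,2)$, however close to the stability limit $2$. Update $n$ is a *breakdown* if $\mu\eta\|\widehat L_n\|>\bar\theta$ or if a local Gram matrix is singular. The *lifetime* $N$ is the index of the first breakdown.

## III. Lifetime Analysis

### A. Behavior over One Phase

Consider a phase that starts from the *state* $(W,A)$, where $A\triangleq\eta\widehat L$ and $\mu\|A\|\le\bar\theta$. Write $a_k\triangleq A_{kk}$ and $P\triangleq I-\mu A$. Let $W'$ be the final iterate, and let $a_k'$ be $\eta$ times (4) evaluated at $W'$.

The next diagonal entry equals $a_k'$ under (D). It is at least $a_k'$ under (E), because raising a diagonal entry preserves membership in $\mathcal C$. Diagonal dominance gives

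$$0\preceq A\preceq2\operatorname{diag}\{a_k\},\qquad|A_{k\ell}|\le\min\{a_k,a_\ell\},$$

and margin gives $A\succeq(1-\rho)\operatorname{diag}\{a_k\}$.

The following coefficients measure how much noise passes between two agents.

**Lemma 1 (Noise exchange).** *For $B\in\mathcal C$ with $\mu\|B\|\le1$, let*

$$\pi_{k\ell}(B)\triangleq2\mu\sum_{j\ge0}\big[B(I-\mu B)^j\big]_{k\ell}^2 .$$

*Then $\pi_{k\ell}=\pi_{\ell k}$ and $\sum_\ell\pi_{k\ell}\le(1+\mu\|B\|)B_{kk}$. In particular, $\pi_{k\ell}\le2\min\{B_{kk},B_{\ell\ell}\}$. If $B$ has margin and a positive diagonal, then $\pi_{k\ell}\le CB_{\ell\ell}^2/B_{kk}$.*

*Proof:* See Appendix (Proof of Lemma 1).

For an auxiliary parameter $c\ge1$, define

$$B\triangleq(1-\mu c)A+cI,\qquad b_k\triangleq B_{kk},\qquad\theta\triangleq\mu\|B\|,\qquad\delta\triangleq c^{-1/2}+\theta^{1/4},$$

where we always take $\mu c\le1/2$. The matrix $B$ has margin whenever $A$ does.

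**Lemma 2 (Noise floor).** *Let $\delta$ be sufficiently small. There is an event $\mathcal U$, determined by $A$, $c$ and the regressors of the phase, with $\mathbb P(\mathcal U^c)\le C_p\delta^p$ for all $p\ge2$. On $\mathcal U$, conditionally on the regressors:*

1. *$W'$ is Gaussian with covariance at least $(1-\delta)\phi_1B^{-1}$.*
2. *Given also the other agents' final iterates, $w_k'$ is Gaussian with covariance at least $(\phi_k/g_k)I_M$, where the deterministic number $g_k$ satisfies*

$$g_k\le(1+C\delta)\,b_k+C\sum_{\ell<k}\pi_{k\ell}(B).\tag{5}$$

*The constants do not depend on $W^o$.*

*Proof:* See Appendix (Proof of Lemma 2).

On $\mathcal U$, the Gram matrices are almost surely invertible. A noncentral chi-square variable stochastically dominates the central one. Hence, on $\mathcal U$ and given the regressors,

$$\operatorname{dist}^2(w_k',\text{span of any }d\text{ other iterates})\ \ge_{\rm st}\ \frac{\phi_k}{g_k}\chi^2_{M-d},\qquad a_k'\le_{\rm st}g_k\xi_k.\tag{6}$$

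The bound (5) is *triangular*: only agents that precede $k$ in the noise ordering can inflate its gain. The next lemma identifies two situations in which the gain is asymptotically exactly $\xi_k$.

**Lemma 3 (Echo).** *Fix $W^o$ and $k$. Consider a sequence of phases along which $\delta\to0$ and $(c+\|W\|^4)/a_k\to0$. Assume one of the following.*

- *(a) All noise levels are equal. Put $r\triangleq(AW')_k/\sqrt{a_k}$.*
- *(b) $A$ has margin and a positive diagonal, $\|W\|$ is bounded, and $\min\{a_k/a_\ell,a_\ell/a_k\}\to0$ for all $\ell\ne k$. Put $r\triangleq\sqrt{a_k}\,w_k'$.*

*Let $\mathcal O$ collect the regressors and $\{w_\ell'\}_{\ell\ne k}$. Let $\mathbb P^\circ$ be the law under which $\mathcal O$ keeps its distribution and $r\sim\mathsf N(0,\phi_kI_M)$ is independent of $\mathcal O$. Then the total variation distance between the law of $(r,\mathcal O)$ and $\mathbb P^\circ$ tends to zero.*

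*Proof:* See Appendix (Proof of Lemma 3).

In both cases, $r-\sqrt{a_k}w_k'$ lies in the span of the neighbors' iterates. By (4), under $\mathbb P^\circ$ and on $\mathcal U$, the ratio $a_k'/a_k$ therefore has the law of $\xi_k$ given $\mathcal O$.

### B. Exact Lifetime Exponent

For $0\le s<m_k/2$, let

$$\lambda_k(s)\triangleq\mathbb E\,\xi_k^s=\Big(\frac{\eta M}{2\phi_k}\Big)^s\frac{\Gamma(m_k/2-s)}{\Gamma(m_k/2)},\qquad\eta_k^\star\triangleq\frac{2\phi_k}{M}e^{\psi(m_k/2)},$$

where $\psi$ is the digamma function. The function $\lambda_k$ is strictly convex, equals $1$ at zero with slope $\log(\eta/\eta_k^\star)$, and diverges at $m_k/2$.

If $\eta<\eta_k^\star$, let $\alpha_k$ be the positive root of $\lambda_k(s)=1$. Otherwise let $\alpha_k=0$. Define

$$\alpha\triangleq\min_k\alpha_k<\frac m2,\qquad\eta^\star\triangleq\min_k\eta_k^\star,\qquad\lambda(s)\triangleq\max_k\lambda_k(s).$$

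**Theorem 1 (Lifetime exponent).** *Suppose Assumption 1 holds and rule (D) is used.*

1. *For every $\varepsilon>0$, $\ \sup_{W^o,W_0}\mathbb P(N\le\mu^{-\alpha+\varepsilon})\to0$ as $\mu\to0$.*
2. *For every fixed $W^o$ and $W_0$,*

$$\frac{\log N}{\log(1/\mu)}\longrightarrow\alpha\quad\text{in probability.}$$

*In particular, the lifetime grows as a positive power of $1/\mu$ if and only if $\eta<\eta^\star$.*

*Proof:* See Appendix (Proof of Theorem 1).

The exponent does not depend on the tasks, the phase length $\tau$, the margin, or the level $\bar\theta$. The topology enters only through the degrees. The standard bounds $x-\frac12<e^{\psi(x)}<x$ give

$$\phi_k\Big(1-\frac{d_k+1}{M}\Big)<\eta_k^\star<\phi_k\Big(1-\frac{d_k}{M}\Big).$$

For a positive integer $s<m/2$, the lifetime exponent is at least $s$ if and only if every agent satisfies

$$\eta\le\frac{\phi_k}{M}\prod_{j=1}^s(M-d_k-2j)^{1/s}.\tag{7}$$

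No fixed $\eta>0$ achieves the exponent $(M-\Delta)/2$.

Theorem 1 also describes data of fixed variance. Multiplying $W^o$, $W_0$ and the noises by $t$, and $\eta$ by $t^2$, leaves $\eta\overline L$ unchanged. Thus, with $\sigma_{v,k}^2$ fixed and $\eta$ proportional to $\mu$, part 1 holds for all tasks, and part 2 shows that tasks of size $\sqrt\mu$ attain it. In that regime, $\alpha$ is the exact worst-case exponent.

### C. Lifetime under the Euclidean Projection

Rule (E) can raise the diagonal, which adds a further coupling between agents. We obtain two-sided bounds.

**Theorem 2 (Euclidean projection).** *Suppose Assumption 1 holds with $\phi_k=\phi$ for all $k$, and rule (E) is used. Fix $W^o$, $W_0$ and $\varepsilon>0$.*

1. *We have $\mathbb P(N\le\mu^{-\alpha-\varepsilon})\to1$. If $\eta>\eta^\star$, then $N/\log(1/\mu)$ is bounded in probability. The latter statement also holds under (D).*
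2. *If $2\le s<m/2$ and*

$$\lambda_E(s)\triangleq\lambda(s)\Big(1+\frac{(s-1)\Delta}{m+1-s}\Big)^{s/2}<1,$$

*then $\mathbb P(N\ge\mu^{-s+\varepsilon})\to1$.*

*Proof:* See Appendix (Proof of Theorem 2).

For $m\ge5$ and $s=2$, the condition in part 2 reads

$$\eta<\eta_E\triangleq\phi\sqrt{\frac{(m-1)(m-2)(m-4)}{M^2(M-1)}}.$$

For $\Delta\ge1$, up to terms of order $\Delta^2/M^2$,

$$\frac{\eta_E}{\phi}=1-\frac{3\Delta+6}{2M},\qquad\frac{\eta^\star}{\phi}=1-\frac{\Delta+1}{M}.$$

Across this window, the lifetime of the algorithm of [1] falls from at least $\mu^{-2+o(1)}$ updates to $O(\log(1/\mu))$ updates.

## IV. Numerical Illustration

The table evaluates the formulas above for equal noise levels and $\Delta=8$. Its entries are values of $\eta/\phi$, and no simulation is involved.

| $M$ | $\eta^\star$ | $\alpha=1$ | $\alpha=2$ | $\eta_E$ |
|---|---|---|---|---|
| 20 | 0.551 | 0.500 | 0.447 | 0.340 |
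| 200 | 0.955 | 0.950 | 0.945 | 0.926 |

With unequal noise, the weakest agent need not be a hub. On a star with eight leaves and $M=20$, the center has $\eta_k^\star\approx0.551\phi_k$ and a leaf has $\eta_k^\star\approx0.900\phi_k$. A leaf sets the threshold once its noise level drops below about $0.61$ times that of the center.

These values are asymptotic. The upper bounds on $N$ are not uniform in the tasks, and their constants may be very large when the tasks are large relative to the noise. They do not conflict with the stable finite runs reported in [1].

## V. Conclusion

A network that relearns its task graph feeds its own regularizer back into the estimator. Under rule (D), we determined the resulting lifetime exponent exactly and showed that it reduces to one scalar equation per agent. Under the Euclidean projection with equal noise levels, we confined the transition to a window of relative width $O(\Delta/M)$. The exact exponent under that projection remains open, as do non-quadratic costs and phases much shorter than $1/\mu$.

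## Appendix

### Proof of Lemma 1

Let $Q\triangleq I-\mu B$. Each $BQ^j$ is symmetric, so $\pi$ is symmetric. The $k$-th row sum of $\pi$ is the $(k,k)$ entry of $2\mu\sum_jB^2Q^{2j}$. On an eigenvector of $B$ with eigenvalue $x$, this matrix acts as $x/(1-\mu x/2)\le(1+\mu\|B\|)x$.

For the last claim, use $\|Be_\ell\|^2\le2B_{\ell\ell}^2$ and $2\mu\sum_jQ^{2j}\preceq2B^{-1}$ to obtain

$$\pi_{k\ell}\le\|Be_\ell\|^2\cdot2\mu\sum_j\|Q^je_k\|^2\le4B_{\ell\ell}^2(B^{-1})_{kk}\le\frac{4B_{\ell\ell}^2}{(1-\rho)B_{kk}}.\qquad\blacksquare$$

### Proof of Lemma 2

Let $q\triangleq1-\mu c$, so that $Q\triangleq I-\mu B=qP$. Define $\Pi\triangleq2\mu\sum_{j\ge0}Q^j\Phi Q^j$.

*a) The reference covariance:* We have $\Pi\succeq2\mu\phi_1(I-Q^2)^{-1}\succeq\phi_1B^{-1}$. For $x\in\mathbb R^K$, telescoping with $I-Q^2=\mu B(I+Q)$ gives

$$x_k=\mu\sum_{j\ge0}(Q^jx)^\top B(Q^j+Q^{j+1})e_k.$$

The Cauchy–Schwarz inequality yields

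$$x_k^2\le\tfrac12x^\top\Pi x\cdot4\mu\sum_j\|\Phi^{-1/2}BQ^je_k\|^2=x^\top\Pi x\sum_\ell\frac{\pi_{k\ell}(B)}{\phi_\ell}.$$

Maximizing $x_k^2/x^\top\Pi x$ shows that

$$(\Pi^{-1})_{kk}\le\sum_\ell\pi_{k\ell}(B)/\phi_\ell.\tag{8}$$

*b) Comparison with the recursion:* Given the regressors, (3) is affine in the Gaussian variables $z_i$. Thus $W'$ is Gaussian, with a covariance $\Sigma$ that does not depend on $W$ or $W^o$.

For $x\in\mathbb R^{KM}$, set $y_0=Px$ and $y_j=Q(I-\mu H_{T-j+1})y_{j-1}$. Unrolling (3) gives

$$x^\top\Sigma x=2\mu\sum_{j<T}q^{-2j}\|\Phi_{T-j}^{1/2}y_j\|^2\ge2\mu\sum_{j<T}\|\Phi_{T-j}^{1/2}y_j\|^2.\tag{9}$$

Let $\mathcal U_0$ be the event that $\mu\|H_i\|\le2$ for all $i\le T$. Its complement has probability at most $CTe^{-1/(C\mu)}\le C_p\delta^p$, because $\mu\le\theta\le\delta$.

On $\mathcal U_0$, subtract the recursion for $Q^jPx$ from that for $y_j$, and use $\|P-I\|\le2\theta$. This gives

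$$\|y_j-Q^jx\|\le2\theta\|Q^jx\|+\mu\sum_{i<j}q^{j-1-i}\|H_{T-i}\|\,\|Q^ix\|.$$

Normalize $x^\top\Pi x=1$. Then $\mu\sum_j\|Q^jx\|^2\le C$ and $\mu\|x\|^2\le C\theta$. All moments of $\|H_i\|$ and $\|\Phi_i\|$ are finite, and $\mu\sum_iq^i=1/c$. The Minkowski and Hölder inequalities, followed by Young's convolution inequality, give

$$\Big\|\mathbf 1_{\mathcal U_0}\Big(2\mu\sum_{j<T}\|\Phi_{T-j}^{1/2}(y_j-Q^jx)\|^2\Big)^{1/2}\Big\|_p\le C_p(\theta+1/c).$$

For independent centered variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_jX_j\|_p^2\le C_p\sum_j\|X_j\|_p^2$. Hence, for normalized $x$ and $\tilde x$,

$$\Big\|2\mu\sum_{j<T}(Q^jx)^\top(\Phi_{T-j}-\Phi)Q^j\tilde x\Big\|_p\le C_p\sqrt\mu\,\|x\|\le C_p\sqrt\theta.$$

Finally, the terms $j\ge T$ contribute at most $Cq^{2T}\le C/c$ to $x^\top\Pi x$.

The expressions estimated above are norms of linear maps of $x$, or bilinear forms. We may therefore apply the estimates to a $\Pi$-orthonormal basis of $\mathbb R^{KM}$ and sum. With (9), this gives $\Sigma\succeq(1-Y)\Pi$ on $\mathcal U_0$, where $Y\ge0$ and

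$$\|Y\|_p\le C_p(\sqrt\theta+1/c)\le C_p\delta^2.$$

Set $\mathcal U\triangleq\mathcal U_0\cap\{Y\le\delta\}$. Markov's inequality gives the probability bound, and part 1 follows from step a).

The conditional precision of $w_k'$ given the other blocks is the $k$-th diagonal block of $\Sigma^{-1}\preceq\Pi^{-1}/(1-\delta)$. By (8), part 2 holds with

$$g_k=\frac1{1-\delta}\sum_\ell\frac{\phi_k}{\phi_\ell}\pi_{k\ell}(B).$$

Since $\phi_k/\phi_\ell\le1$ for $\ell\ge k$, Lemma 1 yields (5). $\blacksquare$

### Proof of Lemma 3

We first record some moment bounds. Within a phase, write $W'=Z+D$, where

$$Z\triangleq\sqrt\mu\sum_{j=1}^TP^jz_{T+1-j},\qquad D\triangleq P^TW-\mu\sum_{j=1}^TP^jH_{T+1-j}(W_{T-j}-W^o).$$

**Lemma 4 (Moments).** *Fix $W^o$ and an integer $p\ge1$, and let $h\triangleq\min_k\sigma_{u,k}^2$. For small $\mu$ and $i\le T$,*

$$\mathbb E\|W_i\|^{2p}\le e^{-ph\mu i}\|W\|^{2p}+C_p,\tag{10}$$

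$$\mathbb E\|A^{1/2}W'\|^2\le C(1+\|W\|^2),\qquad\mathbb E\|(AD)_k\|^2\le C\sqrt{a_k}\,(1+\|W\|^2).\tag{11}$$

*Proof:* From a point $x$, the increment $f=-\mu H_i(x-W^o)+\sqrt\mu z_i$ satisfies $x^\top\mathbb Ef\le-\mu h\|x\|^2+C\mu\|x\|$. It also satisfies $\mathbb E\|f\|^{2j}\le C_j(\mu^j+\mu^{2j}\|x\|^{2j})$. Insert these bounds into

$$\|x+f\|^{2p}\le\|x\|^{2p}+2p\|x\|^{2p-2}x^\top f+C_p\big(\|x\|^{2p-2}\|f\|^2+\|f\|^{2p}\big).$$

For small $\mu$, we get $\mathbb E\|x+f\|^{2p}\le(1-ph\mu)\|x\|^{2p}+C_p\mu$. Since $\|P\|\le1$, this proves (10).

On $[0,\bar\theta]$ we have $|1-x|\le e^{-x/C}$. Therefore

$$\|A^tP^j\|\le C(\mu j)^{-t},\qquad t\in\{\tfrac12,\tfrac34,1\}.\tag{12}$$

Jensen's inequality gives $\|A^{1/4}e_k\|\le a_k^{1/4}$, so $\|e_k^\top AP^j\|\le Ca_k^{1/4}(\mu j)^{-3/4}$. For $t<1$, we have $\mu\sum_{j\le T}(\mu j)^{-t}\le C$. Minkowski's inequality and (10) now bound $A^{1/2}D$ and $(AD)_k$ as required. Finally, $\mathbb E\|A^{1/2}Z\|^2\le C\mu\sum_j\operatorname{Tr}(AP^{2j})\le C$. $\square$

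We now prove Lemma 3. In both cases, Lemma 1 gives

$$\mathbb E\|(AZ)_k\|^2\le M\sum_\ell\phi_\ell\pi_{k\ell}(A)\le(1+o(1))M\phi_ka_k.$$

In case (b), this uses $\pi_{k\ell}(A)\le C\min\{a_k,a_\ell\}^2/\max\{a_k,a_\ell\}=o(a_k)$ for $\ell\ne k$. Together with (11), we obtain $\mathbb E\|(AW')_k\|^2/a_k\le M\phi_k+o(1)$.

In case (b), margin and (11) also give $\mathbb E\|w_\ell'\|^2\le C/a_\ell$. Thus $\mathbb E\|A_{k\ell}w_\ell'\|^2/a_k\to0$ for $\ell\ne k$. In both cases, then,

$$\mathbb E\|r\|^2\le M\phi_k+o(1).\tag{13}$$

In the other direction, the formula for $g_k$ and Lemma 1 give $g_k\le(1+o(1))a_k$ in both cases. On $\mathcal U$ and given $\mathcal O$, the vector $r$ is therefore Gaussian with some mean $\bar r$ and covariance $(1-\epsilon)\phi_kI+F$. Here $F\succeq0$, and $\epsilon\to0$ is deterministic.

Since $\mathbb P(\mathcal U)\to1$, (13) forces $\mathbb E[\|\bar r\|^2+\operatorname{Tr}F;\mathcal U]\to0$. The total variation distance from the conditional law of $r$ to $\mathsf N(0,\phi_kI)$ thus tends to zero in probability. Averaging over $\mathcal O$ completes the proof. $\blacksquare$

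### Proof of Theorem 1

*a) Triangular drift:* Fix $s\in(0,m/2)$ and $\epsilon>0$. Let $\mathcal I$ be a set of agents with $\pi_{\ell j}(B)\le\delta_1b_\ell$ for all $\ell\in\mathcal I$ and $j\notin\mathcal I$. Suppose $\delta\le\delta_1$, where $\delta_1$ is small in terms of $\epsilon$.

Combine (5), (6), $\pi_{\ell j}\le2b_j$ and $b_j\le a_j+c$ with the inequality $(x+y)^s\le(1+\epsilon')x^s+C_{\epsilon'}y^s$. For $\ell\in\mathcal I$, this gives

$$\mathbb E[a_\ell'^{\,s};\mathcal U]\le(\lambda(s)+\epsilon)a_\ell^s+C_\epsilon\Big(c^s+\sum_{j\in\mathcal I,\,j<\ell}a_j^s\Big).$$

Put $\beta_j\triangleq(1+C_\epsilon/\epsilon)^{K-j}$ for $0\le j\le K$. Then $C_\epsilon\sum_{\ell>j}\beta_\ell\le\epsilon\beta_j$, so

$$\mathbb E\Big[\sum_{\ell\in\mathcal I}\beta_\ell a_\ell'^{\,s};\mathcal U\Big]\le(\lambda(s)+2\epsilon)\sum_{\ell\in\mathcal I}\beta_\ell a_\ell^s+\epsilon\beta_0c^s.\tag{14}$$

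*b) Lower bound on the lifetime:* There is nothing to prove if $\alpha=0$. Otherwise, take $s\in(0,\alpha)$ and $\epsilon$ with $\lambda(s)+2\epsilon<1$. Let $\mathcal I$ contain all agents, and put $c=\omega\triangleq\mu^{-\epsilon_1}$ with $0<\epsilon_1<1/2$.

Let $N_1\le N$ be the first update at which $\mu\|A\|>1/\omega$, or at which $\mathcal U$ failed in the phase just completed. In every phase up to $N_1$, we have $\delta\le C\omega^{-1/4}$. Hence $\mathbb P(\mathcal U^c)\le C\mu^s$.

Iterate (14) from $A=0$. On the event that $N_1\ge n$ and $\mathcal U$ holds in phase $n$, the sum $\sum_\ell a_\ell^s$ at update $n$ has expectation at most $C\omega^s$. Since $\|A\|\le2\max_\ell a_\ell$, Markov's inequality gives

$$\mathbb P(N\le n)\le\mathbb P(N_1\le n)\le Cn\,\omega^s(\mu\omega)^s=Cn\mu^{s(1-2\epsilon_1)}.\tag{15}$$

No constant here depends on $W^o$ or $W_0$. Taking $s$ close to $\alpha$ and $\epsilon_1$ small proves part 1.

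*c) Exit and restart:* From now on, $W^o$ and $W_0$ are fixed. In (10), choose $p$ large and apply Markov's inequality. For every $\epsilon'>0$, all sufficiently large $R$, and small $\mu$, this gives

$$\|W\|\le R\ \Longrightarrow\ \mathbb P(\|W'\|>R-1)\le\epsilon'.\tag{16}$$

**Lemma 5 (Exit and restart).** *The following hold under either rule.*

1. *Fix $\theta_0>0$. If $\mu\|A\|>\theta_0$ and $\|W\|\le\mu^{-1/8}$, then, for small $\mu$, the next update is a breakdown with probability bounded away from zero.*
2. *Let $s\ge0$. Suppose that for every large $R$ there is $C_R$ with the following property for small $\mu$: from every state with $\|W\|\le R$, breakdown occurs within $C_R\log(1/\mu)$ updates with probability at least $\mu^s/C_R$. Then $\mu^sN/\log(1/\mu)$ is bounded in probability.*

*Proof:* For part 1, some agent has $a_k\ge\theta_0/(2\mu)$. By (4),

$$a_k'\ge\eta Ma_k^2/\|(AW')_k\|^2.\tag{17}$$

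Breakdown therefore follows if $\sqrt\mu\|(AW')_k\|\le3\gamma$, where $9\gamma^2=\eta M\theta_0^2/8$.

By (11), $\sqrt\mu(AD)_k\to0$ in probability. Next, $\sqrt\mu AZ=\sum_j\mu AP^jz_{T+1-j}$, and $\|\mu AP^j\|\le C/j$ by (12). For a large fixed $J$, the sum over $j>J$ has norm at most $\gamma$ with probability at least $1/2$. Independently, the sum over $j\le J$ has norm at most $\gamma$ with probability bounded below, since the law of $z_i$ charges every neighborhood of zero.

For part 2, iterating (10) gives $\mathbb E[\|W_{nT}\|^2;N\ge n]\le C$. Consider $J$ consecutive blocks of $\lceil C_R\log(1/\mu)\rceil$ updates. The probability of surviving them with more than half starting at $\|W\|>R$ is at most $2C/R^2$. The probability of surviving at least $J/2$ blocks that start at $\|W\|\le R$ is at most $\exp(-J\mu^s/(2C_R))$. Take $R$ large, and then take $J$ to be a large multiple of $\mu^{-s}$. $\square$

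Fix $s\in(\alpha,m/2)$, so that $\lambda\triangleq\lambda(s)>1$. Let $k$ attain this maximum. We will verify the hypothesis of Lemma 5(2), which proves part 2 of the theorem as $s\downarrow\alpha$. Noisier agents can reduce the gain of $k$ when their diagonal entries are comparable to $a_k$, so we must keep $a_k$ away from all other diagonal entries.

*d) Growth of a separated agent:* Let $\chi_M\triangleq(\chi_M^2)^{1/2}$ and

$$\zeta\triangleq\mathbb E\chi_M^{-s}\big/(\mathbb E\chi_M^{-2s})^{1/2}<1.$$

Choose $\epsilon$, $\kappa$ and $\Xi\ge1$ such that

$$\max\big\{1,\zeta\sqrt{\lambda(\lambda+2\epsilon)}\big\}<\kappa<\mathbb E[\xi_k^s;\xi_k\le\Xi].\tag{18}$$

For a set $\mathcal I$ not containing $k$ and a number $\Lambda\ge1$, define

$$U\triangleq\Lambda^s\Big(\beta_0c^s+\sum_{\ell\in\mathcal I}\beta_\ell a_\ell^s\Big),\qquad V\triangleq\big(a_k^s-\sqrt{a_k^sU}\big)^+.$$

Primes denote the same functions after one phase. Call a state *regular* if $\|W\|\le R$ and $\mu\|A\|\le\theta_0$. Let

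$$\mathcal E\triangleq\mathcal U\cap\{\|W'\|\le R,\ a_k'\le\Xi a_k\}.$$

We claim that, for every large $R$, there are constants $c$, $\Lambda$ and $\theta_0\le1/2$ such that, for small $\mu$,

$$\mathbb E[V';\mathcal E]\ge\kappa V\tag{19}$$

at every regular state with $V>0$ and $a_\ell\ge\Lambda a_k$ for all $\ell\notin\mathcal I\cup\{k\}$.

Indeed, $V>0$ implies $c\le a_k/\Lambda$ and $a_\ell\le a_k/\Lambda$ for $\ell\in\mathcal I$. Thus Lemma 3(b) applies as $c,\Lambda,1/\theta_0\to\infty$ with $\mu c\le\theta_0$. Lemma 1 gives $\pi_{\ell j}(B)\le Cb_\ell/\Lambda$ for $\ell\in\mathcal I$ and $j\notin\mathcal I$, so step a) applies as well.

The bound (6) for $\ell\ne k$ remains valid under $\mathbb P^\circ$. The reason is that omitting $w_k'$ from the conditioning can only increase a Gaussian conditional covariance. Hence (14) and $\lambda>1$ give $\mathbb E^\circ[U';\mathcal U]\le(\lambda+2\epsilon)U$.

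Under $\mathbb P^\circ$, the length $\|w_k'\|$ is a multiple of $\chi_M$. It is independent of the pair formed by $\mathcal O$ and the direction of $w_k'$. By (4), both $U'$ and $a_k'\|w_k'\|^2$ are functions of that pair. Factor out the length and apply Cauchy–Schwarz to what remains:

$$\mathbb E^\circ\big[\sqrt{a_k'^{\,s}U'};\mathcal U\big]\le\zeta\sqrt{\mathbb E^\circ[a_k'^{\,s};\mathcal U]\ \mathbb E^\circ[U';\mathcal U]}\le\kappa\sqrt{a_k^sU}.$$

Therefore

$$\mathbb E^\circ[V';\mathcal U,\,a_k'\le\Xi a_k]\ge\mathbb P(\mathcal U)\,\mathbb E[\xi_k^s;\xi_k\le\Xi]\,a_k^s-\kappa\sqrt{a_k^sU}.$$

The integrand on the left lies in $[0,\Xi^sa_k^s]$. Returning to $\mathbb P$ and imposing $\|W'\|\le R$ costs at most $\Xi^sa_k^s$ times the sum of the total variation error and $\mathbb P(\|W'\|>R)$. Choose $R$ by (16), and then $c,\Lambda,\theta_0$ by Lemmas 2 and 3. The strict inequality in (18) absorbs all the errors, which proves (19). These constants are now fixed, with $\mathbb P(\mathcal U)\ge1/2$ at regular states.

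*e) Creating separation:* Call a regular state *$\mathcal I$-admissible* if $a_\ell\le\Lambda(a_k+c)$ for all $\ell\in\mathcal I$. We show that, from such a state,

$$\mathbb P\big(\|W'\|\le R,\ V'\ge(a_k+c)^s\big)\ge\gamma_0\tag{20}$$

for a constant $\gamma_0>0$.

Let $Y\triangleq\operatorname{col}\{y_\ell\}$ with $y_\ell\triangleq\sqrt{b_\ell}\,w_\ell'$. Margin and Lemma 4 give $\mathbb E\|Y\|^2\le C$. Since $B\preceq2\operatorname{diag}\{b_\ell\}$, Lemma 2 bounds the conditional covariance of $Y$ below by a fixed multiple of $I$ on $\mathcal U$. With probability at least $1/4$, the regressors satisfy $\mathcal U$ and give $Y$ a conditional second moment at most $4C$. For such regressors, the Gaussian density of $Y$ is uniformly bounded below on each compact set. Moreover,

$$a_\ell'=\eta Mb_\ell\big/\operatorname{dist}^2\big(y_\ell,\operatorname{span}\{y_j:j\in\mathcal S_\ell\}\big).$$

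Take a configuration of norm less than $R$ in which the vectors of every neighborhood are linearly independent. Multiply $y_k$ by a small positive number. This makes the distance of agent $k$ arbitrarily small and leaves all other distances unchanged.

Hence there is $C_1$ such that, for every $t$, some fixed nonempty open set of configurations gives $\|Y\|\le R$, $a_k'\ge tb_k$, and $a_\ell'\le C_1b_\ell$ for $\ell\ne k$. On this set, $\|W'\|\le\|Y\|\le R$ and $U'\le C(a_k+c)^s$, with $C$ independent of $t$. Since $b_k\ge(a_k+c)/2$, a large $t$ gives (20).

*f) Reaching the exit region:* Call it a *success* to reach either a breakdown or a state with $\|W\|\le R$ and $\mu\|A\|>\theta_0$. Let $n_0=O(\log(1/\mu))$ be the least integer with $\kappa^{n_0}\ge2(\Xi/\mu)^s$.

We prove the following by downward induction on $|\mathcal I|$. From an $\mathcal I$-admissible state, success occurs within $(K-|\mathcal I|)(n_0+1)$ updates with probability at least

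$$\gamma_{\mathcal I}\,\mu^s(a_k+c)^s,\qquad\gamma_{\mathcal I}>0.\tag{21}$$

First apply (20). If that update is already a success, there is nothing further to prove for that outcome, because $\mu(a_k+c)\le1$. Otherwise restart the clock. Then $V_0\ge(a_k+c)^s\ge1$, where $a_k$ refers to the original state.

Stop at the first time $\nu\ge0$ at which $\mathcal E$ has failed, or $V=0$, or $\nu=n_0$, or one of the following holds:

- (i) $\mu\|A\|>\theta_0$;
- (ii) $a_\ell<\Lambda a_k$ for some $\ell\notin\mathcal I\cup\{k\}$.

Let $\mathcal F$ be the event that $\mathcal E$ held in every phase up to $\nu$. By (19) and optional stopping, $V_0\le\mathbb E[\kappa^{-\nu}V_\nu;\mathcal F]$. On $\mathcal F$, we have $V_\nu\le a_{k,\nu}^s\le(\Xi/\mu)^s$. Paths with $\nu=n_0$ thus contribute at most $1/2\le V_0/2$, and

$$\mathbb E\big[a_{k,\nu}^s;\ \mathcal F,\ V_\nu>0,\ \text{(i) or (ii)}\big]\ge V_0/2.$$

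In case (i), success has occurred, so its conditional probability is $1\ge(\mu a_{k,\nu}/\Xi)^s$. Otherwise the state is $(\mathcal I\cup\{\ell\})$-admissible. The induction hypothesis then gives a conditional success probability of at least $\gamma_{\mathcal I\cup\{\ell\}}(\mu a_{k,\nu})^s$. Taking expectations proves (21). When $\mathcal I$ contains every agent except $k$, case (ii) is impossible, which starts the induction.

Every regular state is $\emptyset$-admissible. Thus (21) and Lemma 5(1) verify the hypothesis of Lemma 5(2) at regular states. Lemma 5(1) alone covers the other states with $\|W\|\le R$. $\blacksquare$

### Proof of Theorem 2

In steps a)–c), $k$ is an agent of degree $\Delta$, so $\alpha=\alpha_k$ and $\eta^\star=\eta_k^\star$. These steps use only that the repaired matrix lies in $\mathcal C$ and has $k$-th diagonal entry at least $a_k'$. They therefore apply to both rules. Regular states are defined as before.

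*a) Reaching a fixed level:* Fix large $R$ and $c$, a small $\theta_0$, and any level $\Lambda$. Consider a regular state with $a_k<\Lambda$. By (10), (16) and Lemma 2, with probability bounded below, $\mathcal O$ has three properties:

- the event $\mathcal U$ holds;
- the other iterates have joint norm at most $R-1$;
- $\mathbb E[\|w_k'\|^2\mid\mathcal O]\le C$.

The conditional covariance of $w_k'$ is then bounded below, since $g_k\le C(\Lambda+c)$. Hence $\|w_k'\|^2\le\min\{1,\eta M/\Lambda\}$ with conditional probability bounded below. This gives $a_k'\ge\Lambda$ and $\|W'\|\le R$.

*b) Polynomial upper bound:* Take $s\in(\alpha,m/2)$, and choose $\kappa$ and $\Xi$ with $1<\kappa<\mathbb E[\xi_k^s;\xi_k\le\Xi]$. Put

$$V\triangleq\big(\min\{a_k,\Xi/\mu\}^s-\Lambda^s\big)^+.$$

Choose $R$ by (16), and then $c,\Lambda,\theta_0$ by Lemma 3(a). At every regular state with $V>0$,

$$\mathbb E[V';\mathcal U,\|W'\|\le R]\ge\kappa a_k^s-\Lambda^s\ge\kappa V.$$

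Use step a) to reach $a_k\ge2\Lambda$. Then apply optional stopping as in step f) above, without case (ii) and with $n_0$ enlarged by a constant. Success occurs within $O(\log(1/\mu))$ updates with probability at least $\mu^s/C$. Lemma 5 gives the first claim as $s\downarrow\alpha$.

*c) Logarithmic upper bound:* If $\eta>\eta^\star$, then $\mathbb E\log\xi_k>0$. Choose $t\in(0,1)$ and $\kappa>1$ with $\mathbb E\xi_k^{-t}<\kappa^{-t}$.

By (13) and (17), $(a_k/a_k')^t$ is uniformly integrable along the sequences of Lemma 3(a). There are therefore $\theta_0$ and $\Lambda_1$ such that, for small $\mu$,

$$\mathbb E\,(a_k')^{-t}\le(\kappa a_k)^{-t}\quad\text{whenever }\mu\|A\|\le\theta_0\text{ and }a_k\ge\Lambda_1(1+\|W\|^4).$$

Start with $\|W\|\le R$ and $a_k\ge\Lambda_2$. Stop at a breakdown, where we set $a_k=\infty$, or when either displayed condition fails. The stopped process $(\kappa^n/a_{k,n})^t$ is a nonnegative supermartingale.

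By the maximal inequality, with probability at least $3/4$ we have $a_{k,n}\ge4^{-1/t}\Lambda_2\kappa^n$ through the stopping time. By (10) and a union bound, with probability at least $3/4$ we also have $\|W_{nT}\|\le C_R(n+1)$ through that time.

For large $\Lambda_2$, these two events exclude a failure of $a_k\ge\Lambda_1(1+\|W\|^4)$. The process then stops within $O(\log(1/\mu))$ updates, at a breakdown or at a state covered by Lemma 5(1). Step a) and Lemma 5(2) with $s=0$ complete part 1.

*d) Lower bound:* Put $c=\omega\triangleq\mu^{-\epsilon_1}$ with $\epsilon_1$ small. Consider states with $\|W\|\le\omega$ and $\mu\|A\|\le1/\omega$. Let $X\triangleq\eta L^{\rm raw}$ at the end of the phase. Neither symmetrization nor projection onto a convex cone increases the Frobenius norm, so it suffices to bound $\|X\|_F$.

Each diagonal entry of $\widehat\Gamma_k$ equals $M$ divided by a squared distance to the span of $d_k$ iterates. Also, $X_{k\ell}^2\le\eta^2(\widehat\Gamma_k)_{kk}(\widehat\Gamma_k)_{\ell\ell}$. By (6) and Cauchy–Schwarz,

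$$\mathbb E[|X_{k\ell}|^{s'};\mathcal U]\le C(b_kb_\ell)^{s'/2}\qquad\text{for each }0<s'<m/2.\tag{22}$$

If $\|A\|_F\le\omega^6$, this gives $\mathbb E[\|X\|_F^s;\mathcal U]\le C\omega^{6s}$.

Suppose now that $\|A\|_F>\omega^6$. By (22), rows with $a_k<\|A\|_F/\omega$ have $L^s$ norm $o(\|A\|_F)$ on $\mathcal U$. Lemma 3(a) applies to every other row. Taking $s'>s$ in (22) gives uniform integrability, so for these rows

$$\mathbb E[|X_{k\ell}|^s;\mathcal U]\le\mathbb E^\circ[|X_{k\ell}|^s;\mathcal U]+o(\|A\|_F^s).$$

For $\ell\in\mathcal S_k$, let $\tilde w_\ell$ be the component of $w_\ell'$ orthogonal to the iterates of the other neighbors of $k$. By block inversion, $-X_{k\ell}/a_k'$ is the least-squares coefficient of $w_\ell'$ when $w_k'$ is regressed on its neighbors. Since $w_k'=r/\sqrt{a_k}-\sum_{\ell\in\mathcal S_k}A_{k\ell}w_\ell'/a_k$, we obtain

$$X_{kk}=a_k',\qquad X_{k\ell}=\frac{a_k'}{a_k}\Big(A_{k\ell}-\sqrt{a_k}\,\frac{r^\top\tilde w_\ell}{\|\tilde w_\ell\|^2}\Big).$$

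Under $\mathbb P^\circ$ and given $\mathcal O$, the two factors depend on orthogonal components of $r$. They are therefore independent.

We use two standard inequalities for $s\ge2$. Gaussian hypercontractivity [13] gives $\|x+yG\|_s^2\le x^2+(s-1)y^2$ for real $x,y$ and standard normal $G$. Jensen's inequality gives $\Gamma(x+t)\ge x^t\Gamma(x)$ for $t\ge1$, and hence $\|1/\chi^2_{m+1}\|_{s/2}\le1/(m+1-s)$.

Apply the first inequality given $\mathcal O$. Then apply the second together with (6) for $\|\tilde w_\ell\|^2$, noting that $g_\ell\le(1+o(1))b_\ell$ for equal noise levels. This yields

$$\mathbb E^\circ[|X_{k\ell}|^s;\mathcal U]^{2/s}\le\lambda(s)^{2/s}\Big(A_{k\ell}^2+(1+o(1))\frac{(s-1)a_kb_\ell}{m+1-s}\Big).$$

For $\ell=k$, the same bound holds without the second term. We have $\sum_k\sum_{\ell\in\mathcal S_k}a_ka_\ell\le\Delta\|A\|_F^2$ and $c=o(\|A\|_F)$. Summing by Minkowski's inequality in $L^{s/2}$, and combining the two ranges of $\|A\|_F$, gives

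$$\mathbb E[\|X\|_F^s;\mathcal U]\le(\lambda_E(s)+o(1))\|A\|_F^s+C\omega^{6s}.$$

Now repeat the argument for (15), stopping also when $\|W\|>\omega$. By (10) with large $p$, this additional stop has probability at most $C\mu^s$ per update. We obtain $\mathbb P(N\le n)\le Cn\mu^{s(1-7\epsilon_1)}$, and a small $\epsilon_1$ proves part 2. $\blacksquare$
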